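\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ep}{\textsf{E}}
\newcommand{\pr}{\textsf{P}}
\newcommand{\var}{\textsf{Var}}
\newcommand{\sd}{\textsf{sd}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\td}{\tilde d}
\allowdisplaybreaks

\title{The permutation distribution of graph-based correlation coefficients for high-dimensional log-concave data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(a_{ij})$ be the adjacency matrix of the Euclidean $K$-nearest neighbor graph or $K$-minimum spanning tree, $K$ fixed, on $N$ independent observations from a log-concave distribution on $\mathbb R^p$ with covariance $\Sigma$. Suppose that $\tr(\Sigma^2)/\|\Sigma\|^2$ grows faster than $(\log N)^4(\log p)^2$. We prove that $\sum a_{ij}b_{ij}$ is asymptotically normal under permutation for every centered symmetric $b$ whose entries and row sums are at most constant multiples of their root mean squares. Nothing is assumed about the hubs of the graph. This justifies the original, weighted and generalized edge-count tests when the two samples have comparable sizes. The error is at most $N^{-\kappa+o(1)}$ with $\kappa=147/10-6\sqrt6\approx0.00306$, and this exponent cannot be improved.
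\end{abstract}

\section{Introduction}

Graph-based two-sample tests are built from generalized correlation coefficients $\sum a_{ij}b_{ij}$. Let $X_1,\dots,X_N\in\mathbb R^p$ be the pooled observations, of which $m$ have the label $y_i=0$ and $n$ have the label $y_i=1$. Let $(a_{ij})$ be the adjacency matrix of a similarity graph $G$ on them. The $K$-nearest neighbor graph ($K$-NNG) joins two observations when one is among the $K$ closest to the other. The $K$-MST is the union of $K$ successive minimum spanning trees, each avoiding the edges of the earlier ones (a spanning forest is taken if no tree is available). Write $R_1,R_2$ for the numbers of edges within the two samples. Three statistics are in common use.
\begin{enumerate}
\item The original edge-count statistic $|G|-R_1-R_2$ of \cite{FR79}, for which $b_{ij}=|y_i-y_j|$.
\item The weighted edge-count statistic $\{(n-1)R_1+(m-1)R_2\}/(N-2)$ of \cite{CCS18}, for which all rows of $b$ have the same sum.
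\item The generalized edge-count statistic $S$ of \cite{CF17}, the squared Mahalanobis distance of $(R_1,R_2)$ from its permutation mean.
\end{enumerate}
Their analytic $p$-values rest on the normal approximation of
\begin{align*}
\Gamma=\sum_{i\ne j}a_{ij}b_{\pi(i)\pi(j)},
\end{align*}
where the data are held fixed and $\pi$ is a uniform random permutation.

\cite{Da44} proved a limit theorem for antisymmetric arrays. Its symmetric version is the following.

\begin{theorem}[\citealp{ZC21}]\label{old1}
Let $a$ and $b$ be symmetric arrays with sum zero. If $\sum a_{ij}a_{ik}\asymp N^3\max a_{ij}^2$ and $\sum b_{ij}b_{ik}\asymp N^3\max b_{ij}^2$, then $\Gamma$ is asymptotically normal.
\end{theorem}

Let $d_i$ be the degrees of $G$, and put
\[
\td_i=d_i-2|G|/N,\qquad D_q=\sum_i|\td_i|^q,\qquad d_{\max}=\max_i d_i .
\]
For the centered adjacency matrix, Theorem \ref{old1} asks for $D_2\asymp N^3$, which no graph with $O(N)$ edges satisfies. The weaker condition suggested by \cite{FR83} reads
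\begin{align}\label{FR}
\Big(\sum_i\td_i^{\,3}\Big)^2\Big/\Big(\sum_i\td_i^{\,2}\Big)^3\to0 .
\end{align}
\cite{PMS89} showed that such conditions are not enough for general arrays, and gave valid ones. For graphs, \cite{ZC24} supplemented \eqref{FR} as follows.

\begin{theorem}[\citealp{ZC24}]\label{old2}
Let $m/N\to\theta\in(0,1)$. Suppose that $G$ has $o(|G|^2)$ four-cycles and that
\begin{gather*}
\sum_i d_i^2=o(|G|^{3/2}),\qquad D_3=o(D_2^{3/2}),\qquad \sum_i\td_i^{\,3}=o(D_2|G|^{1/2}),\\
\sum_i\sum_{j\ne k}a_{ij}a_{ik}\td_j\td_k=o(|G|D_2).
\end{gather*}
Then $S\to_d\chi^2_2$ under permutation.
\end{theorem}

These are conditions on the realized graph, and the question remains whether the approximation holds for the graphs that high-dimensional data produce. The packing bounds on the degrees are exponential in $p$ and say nothing when $p\gg\log N$. In that range, observations near the center become hubs \citep{RNI10}. \cite{ZC24} left the degree distributions of the $K$-MST and the $K$-NNG as a problem for future work. Recently, \cite{Ath26} obtained moment criteria for the normality of edge counts, and \cite{Ch26} obtained the $\chi_2^2$ limit on nearest neighbor graphs for Gaussian data of growing dimension.

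In this paper, we answer the question for fixed $K$ and all log-concave distributions whose effective dimension exceeds a polylogarithmic threshold. The coordinates need not be independent. We find the exact exponents of $d_{\max}$, $D_2$ and $D_3$. They show that the conditions of Theorem \ref{old2} fail already for standard Gaussian data. Nevertheless, \eqref{FR} holds throughout this class, and all three tests have their nominal limits. We also find the worst-case exponent in the rate of convergence.

The description of high-dimensional distances by a norm term plus Gaussian noise goes back to \cite{NRT83} and \cite{NR85}. A central limit theorem for inner products of log-concave vectors is due to \cite{JLV20}. We need both ideas at probabilities that are negative powers of $N$. The value of our exponent comes from the sharp thin-shell inequality of \cite{CK26}, in the form for quadratic forms proved by \cite{Le26}.

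\section{Main theorem}

Throughout, $K$ is fixed and $G$ is the Euclidean $K$-NNG or $K$-MST. The dimension $p$ and the distribution $\mu$ may depend on $N$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The condition on the data is:
\begin{itemize}
\item[(A)] $X_1,\dots,X_N$ are independent with a common law $\mu$ that has a log-concave density on $\mathbb R^p$, $p\ge2$. Its covariance matrix $\Sigma$ satisfies
\[
\frac{r}{(\log N)^4(\log p)^2}\to\infty,\qquad\text{where } r=\frac{\tr(\Sigma^2)}{\|\Sigma\|^2}.
\]
\end{itemize}
If $\Sigma$ has bounded condition number, then $p\ge(\log N)^5$ is enough. Fix $c_0>0$, and let $\mathcal B$ be the set of nonzero symmetric arrays with $b_{ii}=0$ and $\sum b_{ij}=0$ such that, with $b_{i+}=\sum_jb_{ij}$,
\begin{align}\label{B}
\sum_{i,j}b_{ij}^2\ge c_0N^2\max_{i,j} b_{ij}^2,\qquad \sum_{i}b_{i+}^2\ge c_0N\max_i b_{i+}^2 .
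\end{align}
For $b\in\mathcal B$ the permutation mean of $\Gamma$ is zero. Let $\sigma^2$ be its permutation variance, and put
\[
\mathcal E(b)=\sup_x|\pr_\pi(\Gamma\le\sigma x)-\Phi(x)|,\qquad \kappa=\frac{147}{10}-6\sqrt6=0.00306\ldots
\]

\begin{theorem}\label{main}
Under condition (A), the following hold.
\begin{enumerate}
\item[(i)] For every $\eps>0$, with probability tending to one, $\sigma>0$ and $\mathcal E(b)\le N^{-\kappa+\eps}$ for all $b\in\mathcal B$.
\item[(ii)] Let $b$ be the centered array of the original edge-count test, with $m/N\to\theta\in(0,1)\setminus\{1/2\}$. If the coordinates are independent standard exponential variables, then $\log\mathcal E(b)/\log N\to-\kappa$ in probability. If they are independent standard normal variables, the limit is $-(21/4-3\sqrt3)=-0.0538\ldots$
\end{enumerate}
\end{theorem}

Consider the three examples, with $m/N$ bounded away from $0$ and $1$. If $b_{ij}$ depends only on the labels, each of its values fills a positive fraction of the array, and each value of $b_{i+}$ occurs in a positive fraction of the rows. So \eqref{B} holds, with one constant $c_0$, for all nonzero linear combinations of $R_1$ and $R_2$ after centering. Hence the original and weighted statistics are asymptotically normal, and the Cram\'er--Wold device gives $S\to_d\chi^2_2$. The condition on $b$ in Theorem \ref{old1} also implies \eqref{B}.

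Some condition on the shape of $\mu$ is needed. If $X_i=\rho_iZ_i$, with standard normal vectors $Z_i$ and independent positive scalars $\rho_i$ from a fixed continuous law, then $|X_i-X_j|^2/p\to\rho_i^2+\rho_j^2$. For $p$ large enough the MST is then a star with high probability, and the edge count takes at most two values. We make no claim for growing $K$, or for log-concave data whose effective dimension $r$ is below the threshold in (A).

The main step is to determine the degrees. Translate and rescale so that $X\sim\mu$ has mean zero and $\tr(\Sigma^2)=1$. This does not change $G$. Put $L=\log N$ and
\[
\zeta(x)=\frac{\tr\Sigma-|x|^2}{2\sqrt L},\qquad w(x,y)=\frac{\langle x,y\rangle}{\sqrt L},\qquad \lambda_N(t)=\frac1L\log\ep N^{t\zeta(X)}\quad(t\ge0).
\]
By Lemma \ref{norm} below, every subsequence has a further one along which $\lambda_N$ converges. Given a limit $\lambda$, define
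\begin{gather*}
I(z)=\sup_{t\ge0}\{tz-\lambda(t)\},\qquad J(v)=\tfrac12v_+^2,\qquad z_1=\max\{z:I(z)\le1\},\\
\tau=\max_{0\le z\le z_1}\big\{z+\sqrt{2-2I(z)}\big\},\\
e_\infty=1-J(\tau-z_1),\qquad e_q=\max_{0\le z\le z_1}\big[1-I(z)+q\{1-J(\tau-z)\}\big].
\end{gather*}

\begin{theorem}\label{deg}
Under condition (A), if $\lambda_N\to\lambda$ pointwise, then in probability
\[
\frac{\log d_{\max}}{\log N}\to e_\infty,\qquad\frac{\log D_q}{\log N}\to e_q\quad(q=2,3).
\]
Moreover,
\begin{align}\label{ineq}
e_\infty\le2\sqrt6-4<0.9,\qquad e_2\ge1,\qquad \tfrac32e_2-e_3\ge\kappa .
\end{align}
\end{theorem}

For independent coordinates with a fixed law of kurtosis $k_4$, a Taylor expansion gives $\lambda(t)=(k_4-1)t^2/8$. The two cases in Theorem \ref{main}(ii) are
\begin{align}\label{table}
\begin{array}{l|ccccccc}
&I(z),\ z\ge0&z_1&\tau&e_\infty&e_2&e_3&\frac32e_2-e_3\\ \hline
\text{normal}&z^2&1&\sqrt3&\sqrt3-1&3/2&3\sqrt3-3&21/4-3\sqrt3\\
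\text{exponential}&z^2/4&2&\sqrt6&2\sqrt6-4&9/5&6\sqrt6-12&\kappa
\end{array}
\end{align}
In both, $e_3>e_2+1/2$, so the condition $\sum\td_i^{\,3}=o(D_2|G|^{1/2})$ of Theorem \ref{old2} fails.

The rest of this section proves the two theorems. Constants $c,C>0$ may depend on $K$ and $c_0$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-A})$ for every $A$.

\subsection{Norms and inner products}

Let $\xi$ be a log-concave vector in $\mathbb R^p$ that is isotropic, that is, has mean zero and covariance $\mathrm{Id}$. We use four known facts.
\begin{itemize}
\item[(F1)] $\var\langle B\xi,\xi\rangle\le8\|B\|_F^2$ for every symmetric matrix $B$ \citep[Theorem 1.2]{Le26}.
\item[(F2)] $\var f(\xi)\le\psi\,\ep|\nabla f(\xi)|^2$ with $\psi=C\log p$ \citep{Kl23}. Hence $\pr(|f(\xi)-\ep f(\xi)|>u)\le Ce^{-cu/\sqrt\psi}$ for $1$-Lipschitz $f$ \citep{GM83}.
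\item[(F3)] If $f$ is a polynomial of degree $k\le2$ in any log-concave vector and $\pr(|f|>s)\le1/e$, then $\pr(|f|>Cu^ks)\le e^{-u}$ for $u\ge1$ \citep{NSV03}. In particular, $\|\langle\xi,v\rangle\|_q\le Cq|v|$.
\item[(F4)] A centered real log-concave variable $f$ satisfies $\|f\|_2\le C\|f_+\|_2$ and $\|f_+\|_{2q}\le C\|f_+\|_q$ for $q\ge2$; see \cite{GuM11}.
\end{itemize}
Write $X=\Sigma^{1/2}\xi$. With our normalization $\|\Sigma\|=r^{-1/2}$, and (A) says that $\psi L^2/\sqrt r\to0$.

\begin{lemma}\label{change}
Let $\nu$ be a log-concave law with relative entropy $H(\nu|\mu)\le\ell$, where $\ell\ge1$. Then $|\ep_\nu\xi|\le C\ell$ and $\|\ep_\nu\xi\xi^T-\mathrm{Id}\|_F\le C\ell^2$.
\end{lemma}

\begin{proof}
Let $f$ be $\langle\xi,v\rangle$ with $|v|=1$, or $\langle B\xi,\xi\rangle-\tr B$ with $\|B\|_F=1$, and let $k$ be its degree. By (F1) and (F3), the event $E=\{|f|>C\ell^k\}$ has $\mu(E)\le e^{-6\ell}$. The entropy inequality gives
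\[
\nu(E)\le\frac{\ell+\log2}{\log(1/\mu(E))}\le\frac1e.
\]
Applying (F3) under $\nu$ gives $\ep_\nu|f|\le C\ell^k$. Take the supremum over $v$ and $B$.
\end{proof}

The next lemma applies (F1) to Gaussian tilts of $\mu$, a device also used by \cite{BM26} and \cite{KV26}.

\begin{lemma}\label{norm}
For each $T$, $\sup_{0\le t\le T}\lambda_N''(t)\le2+o(1)$. Consequently $(\lambda_N)$ is relatively compact in $C^1[0,T]$, and every limit $\lambda$ is convex, has a $2$-Lipschitz derivative, and satisfies $\lambda(0)=\lambda'(0)=0$.
\end{lemma}

\begin{proof}
The law $\mu_t\propto N^{t\zeta}\mu$ is log-concave, and
\[
\lambda_N''(t)=\tfrac14\var_{\mu_t}|X|^2,\qquad H(\mu_t|\mu)=L\int_0^ts\lambda_N''(s)\,ds.
\]
Suppose that $t\le T$ and $\lambda_N''\le3$ on $[0,t]$. Then $H(\mu_t|\mu)=O(L)$. By Lemma \ref{change}, the mean $m_t$ and covariance $\Sigma_t$ of $\mu_t$ satisfy
\[
|m_t|^2+\|\Sigma_t-\Sigma\|_F=O(L^2/\sqrt r)=o(1).
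\]
Expanding $|X|^2$ around $m_t$ and using (F1) for $\mu_t$, we get
\[
4\lambda_N''(t)\le\big(\sqrt8\,\|\Sigma_t\|_F+2|m_t|\,\|\Sigma_t\|^{1/2}\big)^2=8+o(1).
\]
Since $\lambda_N''$ is continuous and $\lambda_N''(0)\le2$, it cannot reach $3$ on $[0,T]$ for large $N$. So the bound holds on all of $[0,T]$. The rest follows from the Arzel\`a--Ascoli theorem.
\end{proof}

Until the end of Section \ref{sec:deg} we assume $\lambda_N\to\lambda$. By convex duality, $I(z)-z^2/4$ is convex and nonnegative on $[0,\infty)$. Also $I$ vanishes on $(-\infty,0]$ and is continuous and strictly increasing on $[0,z_1]$. Chernoff's bound gives
\begin{align}\label{chern}
\mu\{\zeta\ge z\}\le N^{-a+o(1)}\qquad\text{for every finite }a\le I(z).
\end{align}
If $z=\lambda'(t)$, the set $E_z=\{|\zeta-\lambda_N'(t)|\le2/\sqrt L\}$ has $\mu_t(E_z)\ge1/4$ by Chebyshev's inequality. Hence
\begin{align}\label{shell}
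\mu(E_z)=N^{-I(z)+o(1)},\qquad \zeta=z+o(1)\text{ on }E_z .
\end{align}
Every $z\in[0,z_1)$ is of the form $\lambda'(t)$.

\begin{lemma}\label{inner}
Fix $A,\eps>0$ and $0<v<v'\le\infty$. Let $\nu\le N^A\mu$ be a nonrandom probability measure, and let $Y$ be a centered log-concave vector with covariance $\Sigma$. Then w.o.p.
\[
N^{-v^2/2-\eps}\le\nu\{x:v<w(x,Y)\le v'\}\le N^{-v^2/2+\eps}.
\]
\end{lemma}

\begin{proof}
Write $Y=\Sigma^{1/2}\eta$, and let $X\sim\mu$ be independent of $Y$. We first compute $M_q=\ep\langle X,Y\rangle_+^q$ for even $q\ge2$ with $q=O(L)$. By (F4), $c\le M_2\le1$. Put
\[
Z(\eta)=\ep_\xi\langle\xi,\Sigma\eta\rangle_+^q,\qquad
F(\eta)=\frac1{q+1}\ep_\xi\big[\xi\,\langle\xi,\Sigma\eta\rangle_+^{q+1}\big]-M_q\Sigma\eta .
\]
The Jacobian of $F$ is $(Z-M_q)\Sigma+Z(Q-\mathrm{Id})\Sigma$, where $Q$ is the second moment matrix of $\xi$ after reweighting by $\langle\xi,\Sigma\eta\rangle_+^q/Z$. The reweighted law is log-concave. Its relative entropy is at most the logarithm of the second moment of the weight, which is at most $Cq$ by (F4). So $\|Q-\mathrm{Id}\|_F\le Cq^2$ by Lemma \ref{change}. Since $\ep\eta=0$ and $\ep|\Sigma\eta|^2=1$, the Cauchy--Schwarz inequality and (F2) give
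\[
\Big|\frac{M_{q+2}}{q+1}-M_q\Big|=|\ep\langle F(\eta),\Sigma\eta\rangle|\le\sqrt\psi\,\Big\{\sd(Z)+\frac{Cq^2}{\sqrt r}\|Z\|_2\Big\}.
\]
The function $Z^{1/q}$ is $Cq/\sqrt r$-Lipschitz by (F3), and $\|Z\|_2^{1/q}\ge M_2^{1/2}\ge c$. Thus (F2) gives
\[
\sd(Z)\le Cq^2\sqrt{\psi/r}\,\|Z\|_2^{1-1/q}\le Cq^2\sqrt{\psi/r}\,\|Z\|_2 ,
\]
and in particular $\|Z\|_2\le2M_q$. We obtain $M_{q+2}=\{1+O(\psi L^2/\sqrt r)\}(q+1)M_q$ uniformly in $q$. By Stirling's formula,
\begin{align}\label{mom}
M_q^{1/q}=(1+o(1))\sqrt{q/e}\qquad\text{for even }q\asymp L .
\end{align}

For such $q$, put $R(y)=\|\langle\cdot,y\rangle_+\|_{L^q(\nu)}$ and $R'(x)=\|\langle x,Y\rangle_+\|_q$. Since $N^{A/q}=O(1)$, both functions are $O(L/\sqrt r)$-Lipschitz in the isotropic coordinates. By (F2), $R(Y)$ and $R'(X)$ are within $O(L^2\sqrt{\psi/r})=o(1)$ of their means in $L^q$. For $R'$ this bound also holds in $L^q(\nu)$, again because $N^{A/q}=O(1)$. Fubini's theorem gives $\|R(Y)\|_q=\|R'\|_{L^q(\nu)}$ and $\|R'(X)\|_q=M_q^{1/q}$. Therefore $\ep R(Y)=M_q^{1/q}+o(1)$. By (F2), $|R(Y)-\ep R(Y)|\le1$ w.o.p.

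Let $g(\alpha)=\frac\alpha2\log(\alpha/e)$. By \eqref{mom}, w.o.p.
\[
\int w(x,Y)_+^q\,\nu(dx)=N^{g(q/L)+o(1)}
\]
for all even $q$ with $q/L$ in a given compact subset of $(0,\infty)$. Markov's inequality with $q/L\to v^2$ gives the upper bound.

For the lower bound, take $v<u<u'<v'$ and $q/L\to u^2$. Since $g'(u^2)=\log u$, for small $h>0$ both $g(u^2+h)-h\log u'$ and $g(u^2-h)+h\log v$ are less than $g(u^2)$. So the regions $w>u'$ and $w\le v$ contribute a vanishing fraction of the $q$th moment, and
\[
\nu\{v<w\le u'\}\ge N^{g(u^2)-u^2\log u'-o(1)}.
\]
The exponent tends to $-v^2/2$ as $u'\downarrow v$.
\end{proof}

We apply the lemma with $Y=X_i$ and with $Y=(X_i+X_j)/\sqrt2$. By a union bound, it holds for all $i\ne j$ at once. Taking $\nu=\mu(\cdot\,|E)$ shows that, for fixed $a\ge0$ and $v\in\mathbb R$ and nonrandom sets $E$,
\begin{align}\label{quad}
\mu(E)\le N^{-a+o(1)}\quad\Longrightarrow\quad\mu\{x\in E:w(x,X_i)\ge v\}\le N^{-a-J(v)+\eps}\ \text{ w.o.p.}
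\end{align}
(This is trivial when $\mu(E)\le N^{-a-J(v)}$ or $v\le0$.) Given $X_i$, the number of other observations in a set determined by $X_i$ is binomial. So w.o.p. it is at most $N^\eps$ times the larger of $1$ and its mean, and it is within a factor $2$ of its mean if that mean exceeds a positive power of $N$.

\subsection{Proof of the inequalities \eqref{ineq}}

The function $I(\lambda'(t))=\int_0^ts\lambda''(s)\,ds$ is continuous, nondecreasing and at most $t^2$. So there is a unique $t_0\in[\sqrt{2/3},\sqrt2]$ such that
\[
I(z_0)+t_0^2/2=1,\qquad z_0=\lambda'(t_0).
\]
The supporting lines of $I$ at $z_0$ and of $J$ at $t_0$ both have slope $t_0$. Adding them shows that
\begin{align}\label{tangent}
\tau=z_0+t_0,\qquad I(z)+J(v)\ge1+t_0(z+v-\tau)\quad\text{for all }z,v .
\end{align}
It follows that the maximum defining $e_q$ is attained in $[z_0,z_1]$. The choice $z=z_0$ gives $e_q\ge1$.

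Write $t=t_0$. For $z\in[z_0,z_1]$, put $u=z-z_0$ and $v=I(z)-I(z_0)$, so that $v\le t^2/2$. Strong convexity at $z_0$ gives $v\ge tu+u^2/4$, that is,
\begin{align}\label{ustar}
u\le u^*:=2\big(\sqrt{t^2+v}-t\big)\le(\sqrt6-2)t<t/2 .
\end{align}
Hence $\tau-z_1\ge(3-\sqrt6)t$ and $e_\infty\le1-(3-\sqrt6)^2/3=2\sqrt6-4$.

Let $\phi(z)=I(z)+(\tau-z)^2$ on $[0,z_1]$. By the definitions,
\begin{align}\label{gap}
3e_2-2e_3=\min_{0\le z\le z_1}\big[1-I(z)+3\{\phi(z)-\min\phi\}\big].
\end{align}
For $z\le z_0$ the bracket is at least $t^2/2\ge1/3$. Now let $z\in(z_0,z_1)$ be a point where $s=I'(z)$ exists. Strong convexity at $z$ gives $v\le su-u^2/4$, so
\[
\frac{t-u}{s}\le\frac{u(t-u)}{v+u^2/4}.
\]
For fixed $v$, the right side is nondecreasing in $u\in[0,u^*]$, because its derivative has the sign of $t(v-u^2/4)-2uv\ge u(t^2-2v)\ge0$. Its value at $u^*$ is $3t/\sqrt{t^2+v}-2$. Therefore
\[
\phi'(z)=s-2(t-u)\ge I'(z)\,f(v/t^2),\qquad f(x)=5-\frac6{\sqrt{1+x}} .
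\]
The function $f$ is increasing, vanishes at $11/25$, and is less than $1/3$ on $[0,1/2]$. Integrating, with $x=v/t^2$, we see that for $z\in[z_0,z_1]$ the bracket in \eqref{gap} is at least
\[
t^2\Big(\frac12-x+3\int_0^xf_+\Big)\ge3t^2\int_{11/25}^{1/2}f=3t^2\kappa\ge2\kappa .
\]
This proves \eqref{ineq}.

\subsection{Locating the edges}

Write $\zeta_i=\zeta(X_i)$, $w_{ij}=w(X_i,X_j)$ and $s_{ij}=\zeta_i+\zeta_j+w_{ij}$. Then
\[
|X_i-X_j|^2=2\tr\Sigma-2\sqrt L\,s_{ij},
\]
so shorter edges have larger $s_{ij}$. Almost surely there are no ties. The following deterministic lemma handles the successive spanning trees.

\begin{lemma}\label{trees}
Let $F_1,\dots,F_K$ be graphs on a subset $\mathcal S$ of the vertices, each with at most $\bar n$ components. Suppose that every edge of $F_k$ is shorter than every edge of $F_l$ for $k<l$, and that all these edges have length at most $\ell$. Suppose that every vertex $i$ has more than $2^K\bar n$ vertices of $\mathcal S$ at distances in $(\ell,\ell_i]$. Then at most $2^K\bar n$ edges $\{i,j\}$ of the $K$-MST are longer than $\max(\ell_i,\ell_j)$.
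\end{lemma}

\begin{proof}
Build the $k$th tree $T_k$ by Kruskal's algorithm on the edges not used before. Let $n_k$ be the number of components that meet $\mathcal S$ just after the algorithm has passed the greatest length in $F_k$. Fewer than $n_k$ later edges of $T_k$ join two components that meet $\mathcal S$. In particular, $T_k$ uses fewer than $n_k$ edges of $F_l$ for $l>k$. Deleting an edge creates at most one new component, so $n_l\le\bar n+n_1+\dots+n_{l-1}$. Hence $\sum_kn_k\le2^K\bar n$.

The tree $T_k$ has at most $n_k$ edges longer than $\ell$ from $i$ to $\mathcal S$, since two of them ending in the same one of the $n_k$ components would create a cycle. So some edge from $i$ to $\mathcal S$ of length at most $\ell_i$ lies in none of the trees. In every run, the component of $i$ therefore meets $\mathcal S$ once the length $\ell_i$ is passed. An edge of $T_k$ longer than $\max(\ell_i,\ell_j)$ thus joins two components that meet $\mathcal S$, and there are fewer than $n_k$ such edges.
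\end{proof}

\begin{lemma}\label{env}
Let $\eps>0$ be small. W.o.p., if $\max_j\zeta_j\le z_1+\eps$, then all edges of the $K$-NNG, and all but $N^{C\eps}$ edges of the $K$-MST, satisfy
\begin{align}\label{envelope}
s_{ij}\ge\min(\zeta_i,\zeta_j,z_0)+\tau-C\eps .
\end{align}
\end{lemma}

\begin{proof}
Let $E=E_{z_0}$, $\nu=\mu(\cdot\,|E)$ and $\mathcal S=\{j:X_j\in E\}$. By \eqref{shell}, $N\mu(E)=N^{t_0^2/2+o(1)}$. For $1\le k\le K$ put $v=t_0-(2k+1)\eps$, and let $F_k$ join $i,j\in\mathcal S$ when $v<w_{ij}\le v+\eps$. Since $\zeta=z_0+o(1)$ on $E$, these graphs are ordered by length as Lemma \ref{trees} requires.

To count the components of $F_k$, let $B_i=\{x:v<w(x,X_i)\le v+\eps\}$, $\rho=N^{-v^2/2}$ and $\delta=\eps/3$. Lemma \ref{inner}, applied to $X_i$ and to $(X_i+X_j)/\sqrt2$, gives w.o.p.
\begin{align}\label{pairs}
\nu(B_i)\ge\rho N^{-\delta},\qquad\nu(B_i\cap B_j)\le\rho^2N^{\delta}\qquad(i\ne j).
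\end{align}
Fix a set $T$ of $h\le N^{-2\delta}/\rho$ indices, and condition on these observations. If they satisfy \eqref{pairs}, Bonferroni's inequality gives $\nu(\bigcup_{i\in T}B_i)\ge h\rho N^{-\delta}/2$. For $T$ to be a component of $F_k$, all other observations must avoid $E\cap\bigcup_{i\in T}B_i$. As $(t_0^2-v^2)/2\ge2\eps$, this has probability at most $\exp(-hN^\eps)$. There are at most $N^h$ sets $T$ of size $h$. So w.o.p. every component has more than $N^{-2\delta}/\rho$ vertices, and the number of components is at most
\[
N^{(t_0^2-v^2)/2+3\delta}\le\bar n:=N^{3(K+1)\eps}.
\]

Next let $C_1=6(K+1)$. For any $i$ and any $j\in\mathcal S$,
\[
s_{ij}-\min(\zeta_i,z_0)-\tau=w_{ij}-t_0+(\zeta_i-z_0)_++o(1).
\]
By \eqref{ustar}, $(\zeta_i-z_0)_+\le t_0/2+\eps$. So there is an integer $l$, depending on $\zeta_i$, with $0<l\eps\le t_0-C_1\eps$, such that the left side lies in $(-(C_1+4)\eps,-C_1\eps)$ whenever $l\eps<w_{ij}\le(l+1)\eps$. Apply Lemma \ref{inner} to these finitely many intervals. Since $t_0>0.8$, w.o.p. every $i$ has at least $N^{4(K+1)\eps}>2^K\bar n$ such $j\in\mathcal S$.

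In particular, the $K$ nearest neighbors of $i$ satisfy \eqref{envelope}. The edges just found are longer than all edges of $F_1,\dots,F_K$, so Lemma \ref{trees} gives the assertion for the $K$-MST.
\end{proof}

\subsection{Proof of the limits in Theorem \ref{deg}}\label{sec:deg}

Both graphs have mean degree at most $2K$, and both join every observation to its nearest neighbor.

\medskip\noindent\emph{Upper bounds.}
Since $I(z_1+\eps)>1$, \eqref{chern} gives $\max_j\zeta_j\le z_1+\eps$ with probability tending to one. Define the class of $j$ to be the largest $z\in\{0,\eps,2\eps,\dots\}\cap[0,z_1]$ with $z\le(\zeta_j)_+$. Then $\zeta_j\le z+2\eps$. The observations of class $z$ lie in a set of measure at most $N^{-I(z)+o(1)}$, so w.o.p. there are at most $N^{1-I(z)+2\eps}$ of them.

If $j$ has class $z$ and $i$ has class $z'$, then \eqref{envelope} forces $w_{ij}\ge\omega-C\eps$, where
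\[
\omega=\tau+\min(z,z',z_0)-z-z'.
\]
Here we used that $\omega$ is nonincreasing and $1$-Lipschitz in each of $z,z'$. We claim that
\begin{align}\label{cases}
1-I(z')-J(\omega)\le\{1-J(\tau-z)\}_+ .
\end{align}
If the minimum is $z'$, then $\omega=\tau-z$ and the claim is clear. If it is $z$, the left side is at most $0$ by \eqref{tangent}. Otherwise $z=z_0+u$ and $z'=z_0+u'$ with $u,u'\ge0$. By \eqref{tangent} and the convexity of $J$, the left side is then at most
\[
J(t_0-u')-J(t_0-u'-u)\le J(t_0)-J(t_0-u)\le1-J(\tau-z).
\]

By \eqref{quad}, \eqref{cases} and Lemma \ref{env}, every vertex of class $z$ has degree at most $N^{\{1-J(\tau-z)\}_++C\eps}$. Summing over the classes and using $e_q\ge1$, we get $d_{\max}\le N^{e_\infty+C\eps}$ and $D_q\le N^{e_q+C\eps}$.

\medskip\noindent\emph{Lower bounds when $z_1>0$.}
Split the values of $\zeta$ by a grid of mesh $\eps/10$ on $[0,3]$, and note that $I(3)>2$. Then \eqref{chern}, \eqref{quad} and \eqref{tangent} give, w.o.p.,
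\begin{align}\label{rare}
\mu\{x:\zeta(x)+w(x,X_i)\ge\tau+\eps\}\le N^{-1-\eps/2}.
\end{align}

Fix $z\in(0,z_1)$ with $J(\tau-z)<1$, and take $\eps$ so small that $v=\tau-z+2\eps$ has $J(v)<1$. Call $(i,j)$ a candidate if $X_j\in E_z$ and $w_{ij}>v$. There are $N^{1-I(z)+o(1)}$ observations in $E_z$. By Lemma \ref{inner}, the number of candidates is $N^{2-I(z)-J(v)+o(1)}$, both in probability and in expectation.

For a candidate, $X_j$ is the nearest neighbor of $X_i$ unless a third observation lies in the set in \eqref{rare}. Given $X_i$ and $X_j$ with \eqref{rare} true, this has probability at most $N^{-\eps/2}$. By Markov's inequality, at least half of the candidates are nearest neighbor pairs, with probability tending to one. The average degree of the observations in $E_z$ is then at least $N^{1-J(v)-o(1)}$, which tends to infinity. By convexity,
\[
d_{\max}\ge N^{1-J(v)-o(1)},\qquad D_q\ge N^{1-I(z)+q\{1-J(v)\}-o(1)}.
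\]
Let $\eps\to0$. Every point of $[z_0,z_1]$ is a limit of admissible values of $z$, so the lower bounds follow.

\medskip\noindent\emph{Lower bounds when $z_1=0$.}
Here $I=\infty$ on $(0,\infty)$, $\tau=\sqrt2$, $e_\infty=0$ and $e_q=1$. We must show that $G$ is not nearly regular. Put $h=2K+1$, and let $n_j$ be the number of observations whose nearest neighbor is $X_j$. Since $n_j\ge h$ implies $\td_j\ge1$, it suffices to show that $Q=\#\{j:n_j\ge h\}$ is at least $N^{1-o(1)}$ in probability.

By \eqref{chern}, $\max_j\zeta_j\le\eps$ w.o.p. Lemma \ref{env} then shows that w.o.p. all edges of the $h$-NNG have $w_{ij}>v:=\sqrt2-C\eps$. By \eqref{quad}, $\max_jn_j\le N^{C\eps}$ w.o.p.

Let $V$ be the $\mu$-measure of the Voronoi cell of $X_1$ among $X_1,X_{h+2},\dots,X_N$. The points $X_2,\dots,X_{h+1}$ all fall in this cell with probability $\ep V^h\ge(\ep V)^h\ge N^{-h}$. In that case $X_1$ is among the $h$ nearest neighbors of each of them. If it fails to be the nearest neighbor of some $X_k$, then, outside an event of negligible probability,
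\[
w_{1i}>v\quad(2\le i\le h+1),\qquad w_{kl}>v\quad\text{for some }l\in\{2,\dots,h+1\}\setminus\{k\}.
\]
Integrate first over $X_k$, using Lemma \ref{inner} with $Y=(X_1+X_l)/\sqrt2$, and then over the other $h-1$ points. This event has probability at most $N^{-(h+1)+C\eps}=o(N^{-h})$.

Hence $\ep\binom{n_1}{h}\ge c$, and so $\ep Q\ge N^{1-C\eps}$. Resampling $X_i$ changes $Q$ by at most $2(1+n_i+n_i')$, where $n_i'$ is the new value of $n_i$. The Efron--Stein inequality gives $\var\,Q\le N^{1+C\eps}$, and Chebyshev's inequality finishes the proof. \qed

\subsection{The permutation step}

Now the graph is fixed and only $\pi$ is random. We use the decomposition of \cite{PMS89} and Stein's exchangeable pair given by a random transposition. Scale $b\in\mathcal B$ so that $\max|b_{ij}|=1$. Put $\beta_i=b_{i+}/(N-2)$, and $b^*_{ij}=b_{ij}-\beta_i-\beta_j$ for $i\ne j$. The array $b^*$ is bounded and has zero row sums, and
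\[
\Gamma=U+W,\qquad U=2\sum_i\td_i\beta_{\pi(i)},\qquad W=\sum_{i\ne j}a_{ij}b^*_{\pi(i)\pi(j)} .
\]
Direct calculation shows that $U$ and $W$ are centered and uncorrelated, with variances
\begin{align}\label{vars}
\sigma_U^2=\frac{4D_2\sum\beta_i^2}{N-1},\qquad
\sigma_W^2=\frac{2\sum b_{ij}^{*2}}{N(N-3)}\Big\{2|G|-\frac{4|G|^2}{N(N-1)}-\frac{2D_2}{N-2}\Big\}.
\end{align}

\begin{lemma}\label{perm}
Let $G$ have no isolated vertex, and suppose that its edges can be oriented with all out-degrees at most $K$. If $D_2>0$ and $\sigma>0$, then
\[
\mathcal E(b)\le C\big(D_3/D_2^{3/2}+\gamma^{1/4}\big),\qquad\gamma=\sqrt{d_{\max}}\,(\sigma^2+N)/\sigma^3 .
\]
\end{lemma}

\begin{proof}
Let $A=(a_{ij})$. The oriented adjacency matrix has row sums at most $K$ and column sums at most $d_{\max}$, so $\|A\|^2\le4Kd_{\max}$. For a function $f$ of $\pi$, write $f^{ij}$ for its value at $\pi\circ(i\,j)$. Put $\Delta'_{ij}=U^{ij}-U$ and
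\[
\Delta_{ij}=W^{ij}-W=2\sum_{k\ne i,j}(a_{ik}-a_{jk})\big(b^*_{\pi(j)\pi(k)}-b^*_{\pi(i)\pi(k)}\big).
\]
Given $\pi(i)$ and $\pi(j)$, this is a difference of two sums sampled without replacement from a bounded population of mean zero. By \cite{Ho63}, $\|\Delta_{ij}\|_4\le C\sqrt{d_i+d_j}$. Also $|\Delta'_{ij}|\le4(u_i+u_j)$, where
\[
u_i=\big(|\td_i|+\sqrt{D_2/N}\big)\max_k|\beta_k| .
\]
We have $N^{-1}\sum_ju_j\le2u_i$ for every $i$, and $\sum u_i^2\le C\sigma^2$ by \eqref{B} and \eqref{vars}.

The zero row sums of $b^*$ give $\sum_{i<j}\Delta_{ij}=-2(N-1)W$. Write $\mathcal A$ for $\frac1{4(N-1)}\sum_{i<j}$. By exchangeability,
\begin{align}\label{stein}
\ep[Wf]=\ep\,\mathcal A\,\Delta_{ij}(f^{ij}-f).
\end{align}
Thus $T=\mathcal A\Delta_{ij}^2$ has mean $\sigma_W^2$, and $T'=\mathcal A\Delta_{ij}\Delta'_{ij}$ has mean zero.

If $\{i,j\}$ and $\{k,l\}$ are disjoint, the transposition $(k\,l)$ leaves $\Delta'_{ij}$ unchanged and changes $\Delta_{ij}$ by at most $C(a_{ik}+a_{il}+a_{jk}+a_{jl})$. For the other pairs we use the moment bounds above. With $v_i=\sqrt{d_i}\ge1$ and $\sum d_j\le2KN$, Minkowski's inequality gives
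\begin{align*}
\|T^{kl}-T\|_2&\le C\{(Av)_k+(Av)_l\},\\
\|(T')^{kl}-T'\|_2&\le C\{(Au)_k+(Au)_l+\sqrt{d_{\max}}\,(u_k+u_l)\}.
\end{align*}
The spectral gap of random transpositions \citep{DS81} states that $\var f\le\frac1{2N}\sum_{k<l}\ep(f^{kl}-f)^2$. Hence
\[
\var\,T\le Cd_{\max}N,\qquad\var\,T'\le Cd_{\max}\sigma^2 .
\]
The moment bounds also give $\ep\,\mathcal A|\Delta_{ij}|\{\Delta_{ij}^2+(\Delta'_{ij})^2\}\le C\sqrt{d_{\max}}\,(\sigma^2+N)$.

Let $f=e^{\mathrm i(sU+tW)}$ and $\varphi(s,t)=\ep f$. A Taylor expansion of $f^{ij}-f$ in \eqref{stein} shows that, for $|t|\le|s|$,
\[
|\partial_t\varphi+t\sigma_W^2\varphi|\le C\sqrt{d_{\max}}\,\big\{|s|\sqrt{\sigma^2+N}+s^2(\sigma^2+N)\big\}.
\]
Integrate from $t=0$ to $t=s=x/\sigma$. With $Z$ an independent standard normal variable,
\[
\big|\ep e^{\mathrm ix\Gamma/\sigma}-\ep e^{\mathrm ix(U+\sigma_WZ)/\sigma}\big|\le C\gamma(x^2+|x|^3).
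\]

If $\sigma_U>0$, the theorem of \cite{Bo84} bounds the Kolmogorov distance of $U/\sigma_U$ from $\Phi$ by
\begin{align}\label{bolt}
\frac{CD_3\sum|\beta_k|^3}{N\sigma_U^3}\le\frac{CD_3}{D_2^{3/2}} .
\end{align}
The last bound therefore holds for the distribution function $\Psi$ of $(U+\sigma_WZ)/\sigma$, and it is trivial if $\sigma_U=0$. The smoothing inequality \citep[Theorem 5.1]{Pe95} now gives, for $R\ge1$,
\[
\sup_x|\pr_\pi(\Gamma\le\sigma x)-\Psi(x)|\le C\gamma R^3+C\sup_x\{\Psi(x+1/R)-\Psi(x)\}.
\]
The last supremum is at most $1/R+CD_3/D_2^{3/2}$. We may assume $\gamma\le1$, and we take $R=\gamma^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) By Lemma \ref{norm}, it suffices to argue along subsequences on which $\lambda_N$ converges. By Theorem \ref{deg}, for every $\delta>0$, with probability tending to one,
\[
d_{\max}\le N^{0.9},\qquad D_2\ge N^{1-\delta},\qquad D_3/D_2^{3/2}\le N^{-\kappa+\delta}.
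\]
Since $D_2\le2KNd_{\max}$, the expression in braces in \eqref{vars} is then of order $N$. We have
\[
\sum b_{ij}^{*2}+2(N-2)\sum\beta_i^2=\sum b_{ij}^2\ge c_0N^2,
\]
so $\sigma^2\ge c\min(N,D_2)\ge cN^{1-\delta}$ for all $b\in\mathcal B$. For small $\delta$ this gives $\gamma\le N^{-1/25}$. Both graphs have the orientation required in Lemma \ref{perm}: toward the neighbors in the $K$-NNG, and toward a root in each tree. Since $1/100>\kappa$, the lemma proves (i).

(ii) Here $\beta_i=c_N(y_i-n/N)$ with $|c_N|\asymp1$. By \eqref{vars} and \eqref{table}, $\sigma_U^2\asymp D_2\ge N^{3/2-o(1)}$, whereas $\sigma_W^2=O(N)$. By Chebyshev's inequality, $\mathcal E(b)$ differs by at most $N^{-1/6+o(1)}$ from the Kolmogorov distance $\mathcal E'$ between $\bar U=U/\sigma_U$ and $\Phi$. The bound \eqref{bolt} gives $\mathcal E'\le CD_3/D_2^{3/2}$.

For the reverse bound, direct calculation gives
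\[
\ep U^3=\frac{8N}{(N-1)(N-2)}\sum_i\td_i^{\,3}\sum_k\beta_k^3 .
\]
Since $\td_i\ge-2K$, we have $\sum\td_i^{\,3}=D_3+O(N)$. Since $\theta\ne1/2$, we have $|\sum\beta_k^3|\asymp N$. Thus $|\ep\bar U^3|\asymp D_3/D_2^{3/2}$.

The variable $U$ is a multiple of the sum of $n$ values $\td_i$ sampled without replacement. The convex comparison of \cite{Ho63} and Rosenthal's inequality give $\ep|\bar U|^q\le C_q$ for every $q$. Integrating $3x^2$ against the difference of the distribution functions, we get
\[
|\ep\bar U^3|\le2R^3\mathcal E'+C_qR^{3-q}\qquad(R\ge1,\ q>3).
\]
Take $R=N^\delta$ with $\delta$ small, and then $q$ large. It follows that
\[
\log\mathcal E'/\log N\to-(\tfrac32e_2-e_3)
\]
in probability. Both values of $\frac32e_2-e_3$ in \eqref{table} are less than $1/6$, so $\mathcal E(b)$ has the same exponent.
\end{proof}

\end{document}
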